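# Learning Register Automata with Arithmetic: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active automata learning (AAL) can infer register automata (RAs), which describe how data values steer a system. The convergence guarantees of current RA learners cover data compared by equality or order, but not the increment needed for sequence numbers. In this paper, we determine how much arithmetic RA learning can afford. We present $L^\Delta$, an algorithm that learns RAs with order, sums with constants, and congruences. For every fixed number of registers, it runs in time polynomial in the size of the target and the length of the longest counterexample. We then show that no other linear arithmetic can be added. A theory of natural numbers with successor and finitely many Presburger relations is polynomially learnable for every fixed number of registers if and only if all its relations are Boolean combinations of difference constraints and congruences. The "only if" direction rests on a standard cryptographic assumption and holds for every form of hypothesis. Under the same assumption, the linear dependence of the algorithm's exponent on the number of registers is optimal.

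## 1 Introduction

*Active automata learning* (AAL) [1, 16] builds a model of a black-box component by running tests on it. For network protocols, a useful model must explain how parameters such as identifiers and sequence numbers affect later behavior. *Register automata* (RAs) do this by storing parameters and comparing them in guards. The algorithms $SL^*$ [5] and $SL^\lambda$ [6] learn RAs over a *theory*, which fixes the relations that guards may use.

Sequence numbers need theories with arithmetic. Dierl et al. [6] name them as a motivation for RA learning, and sums with constants have been used to learn the sliding window behavior of TCP [7]. However, the Myhill–Nerode theorem behind these algorithms requires a *weakly extendable* theory [5, 17], and already the relation $y=x+1$ violates this requirement. With that relation, RAs simulate counter machines, so even their equivalence is undecidable. Cost is a second obstacle: the bound for $SL^\lambda$ contains a factor $m^m$, where $m$ is the length of the longest counterexample. It is therefore natural to ask for which arithmetic theories RA learning can scale at all.

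In this paper, we answer this question for all Presburger theories of natural numbers with successor.

1. We present the $L^\Delta$ algorithm. It learns an RA $\mathcal A$ with $r$ registers, difference constraints and congruences in time $(|\mathcal A|+m)^{O(r)}$ (Theorems 1 and 2). Here $\mathcal A$ is any RA for the target language, and no canonical form is involved.
2. We prove that every other Presburger relation makes learning hard for a fixed number of registers (Theorem 3). For $y=2x$ or $x+y=z$, two registers suffice.
3. We prove that even with successor and equality alone, no learner runs in time $\mathrm{poly}(|\mathcal A|)\cdot m^{r-2-\varepsilon}$ (Theorem 4).

The lower bounds assume pseudorandom functions in $\mathsf{NC}^1$. Technically, $SL^\lambda$ keeps concrete prefixes and restricts the parameters of symbolic suffixes. We move the restrictions to the *prefixes*, tying each parameter to a register or a constant. This removes the need for extendability and for tree queries.

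**Related Work.** The closest algorithms are $SL^*$, $SL^\lambda$, and the recent $SL^\lambda_=$ [8], which treats equality and leaves other theories to future work. For equality, Zhou [18] gives polynomial query bounds in fixed dimension, without bounds on time. Balachander et al. [3] learn RAs with a fixed permutation policy in polynomial time, using an additional memorability oracle. Vaandrager and Midya [17] point out that weak extendability excludes common data types. They avoid it through a symbolic semantics intended for grey-box learning. We know of no earlier polynomial bound for black-box learning of RAs with increments, and of no earlier classification of theories.

One-counter automata can be learned by first learning a bounded part of their behavior and then folding it [10, 14]. We use the same two-stage plan, together with the binary search of Rivest and Schapire [16]. Our reductions combine repeated inputs [15] with the idea of Angluin and Kharitonov [2] that a target can reject malformed queries. Our analysis of Presburger relations is inspired by Muchnik's local periodicity criterion [12]. Milchior [11] found the same class of relations at the boundary of decidability for first-order logic on words. Guards have no quantifiers, so we need a quantifier-free construction.

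**Outline.** Section 2 explains the ideas on an example, and Section 3 gives definitions. Sections 4 and 5 present the algorithm and its guarantees. Section 6 gives the lower bounds, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Main Ideas

Consider a sender that stores the last acknowledged sequence number in $x_1$ and the last sent one in $x_2$. It starts with $\mathsf{open}$ and rejects once a guard fails.

| action | guard | assignment |
|---|---|---|
| $\mathsf{open}(p)$ | true | $x_1,x_2:=p,p$ |
| $\mathsf{send}(p)$ | $p=x_2+1$ | $x_2:=p$ |
| $\mathsf{ack}(p)$ | $x_1<p\le x_2$ | $x_1:=p$ |

Existing learners let one concrete prefix stand for all prefixes that satisfy the same relations. With increments, this fails. The words $\alpha(10)\alpha(12)$ and $\alpha(10)\alpha(13)$ satisfy the same order and successor relations. Yet a suffix can walk from the first value to the second, and so measure their distance. No single representative admits both walks.

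We instead make the prefix a function of the registers. The word

$$\mathsf{open}(40)\ \mathsf{open}(100)\ \mathsf{send}(101)\ \mathsf{send}(102)\ \mathsf{send}(103)\ \mathsf{ack}(101)$$

leaves the sender with $(x_1,x_2)=(101,103)$. The value 40 is far from all others, so we can slide it down to a small constant without changing any comparison. The remaining values are close to a register. This gives the *restricted prefix*

$$\mathsf{open}(9)\ \mathsf{open}(x_1-1)\ \mathsf{send}(x_1)\ \mathsf{send}(x_1+1)\ \mathsf{send}(x_2)\ \mathsf{ack}(x_1).$$

It drives the sender to any chosen valuation with $x_1\geq 1$ and $x_2=x_1+2$. On words of bounded length, only bounded distances matter. Hence polynomially many restricted prefixes reach all relevant states. The learner does not know which values the target stores, but for fixed $r$ it can try all choices.

A transition of a hypothesis is now a rewriting rule. It claims that one restricted prefix followed by a symbol can be replaced by another restricted prefix. Given a counterexample, we apply these rules from left to right and find a step that changes membership. That rule is discarded. The suffix of the counterexample is never altered, so it never has to be matched after a different prefix.

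The lower bounds come from the opposite situation. With a guard $p=2x$, a word of length $O(\ell)$ can load any $\ell$-bit string into one register. The target can then insist that the input repeats this string many times, which is enough to evaluate a pseudorandom function. The main work is to find such an expanding map inside *every* Presburger relation outside the tractable class.

## 3 Data Languages and Register Automata

We follow [5, 6], but make unary operations explicit. A *theory* $\mathcal T=\langle\mathcal D,\mathcal R,\mathcal F,o\rangle$ has a domain $\mathcal D$, a finite set $\mathcal R$ of relations including equality, a finite set $\mathcal F$ of unary operations, and a constant $o$.

A *term* applies $j\ge0$ operations to a variable or to $o$, and $j$ is its *radius*. An *atom* applies a relation to terms. For a tuple $t$ of terms, $t[\nu]$ denotes its value on the tuple $\nu$.

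Tuples $\nu,\nu'$ have the same *$c$-type*, written $\nu\approx_c\nu'$, if they satisfy the same atoms over terms of radius at most $c$. Substitution adds radii. Thus, if the terms in $t$ have radius at most $a$, then

$$\nu\approx_{a+c}\nu'\quad\Longrightarrow\quad t[\nu]\approx_c t[\nu'].\tag{1}$$

A *Presburger theory* has domain $\mathbb N$, constant $0$, operations $x+1$ and $\max(x-1,0)$, and relations definable in $\langle\mathbb N,+\rangle$. A *difference relation* is a Boolean combination of constraints $x-y\le a$, $x\le a$ and $x\equiv a\pmod M$. We write $\mathcal N_M$ for the Presburger theory whose relations are $=$, $<$ and the residue classes modulo $M$.

**Data Languages.** Fix a finite set $\Sigma$ of actions. A *word* is a sequence $\alpha_1(d_1)\cdots\alpha_\ell(d_\ell)$ with $\alpha_i\in\Sigma$ and $d_i\in\mathcal D$. A language $\mathcal L$ maps words to $\{+,-\}$. When $\approx_c$ is applied to words, it compares their values and requires equal action sequences. We write $u\equiv u'$ if $\mathcal L(uv)=\mathcal L(u'v)$ for all $v$.

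**Register Automata.**

**Definition 1.** An *RA with $r$ registers* has finitely many locations, each labeled $+$ or $-$, an initial location, and finitely many transitions $\langle l,\alpha(p),g,\pi,l'\rangle$. The guard $g$ is a Boolean combination of atoms over $x_1,\dots,x_r,p$. The assignment $\pi$ is an $r$-tuple of terms over the same variables. The RA is *plain* if its assignments have radius 0.

A *state* $\langle l,\nu\rangle$ consists of a location and a valuation $\nu\in\mathcal D^r$. All registers initially hold $o$. On $\alpha(d)$, the RA takes the $\alpha$-transition whose guard holds of $(\nu,d)$ and moves to $\langle l',\pi[\nu,d]\rangle$. We require exactly one such transition. The label of the last location decides acceptance.

Plain RAs only copy values, as in [6]. General RAs also allow updates such as $x:=x+1$. The size $|\mathcal A|$ is the length of a binary encoding with all terms written out. It bounds both the number of locations and the radius of every term.

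**Lemma 1.** *Let the terms of an RA have radius at most $b$. Let $|u|\le N$ and $(\nu,u)\approx_{bN}(\nu',u')$. Then the runs on $u$ from $\langle l,\nu\rangle$ and on $u'$ from $\langle l,\nu'\rangle$ take the same transitions. They end with valuations $\kappa[\nu,u]$ and $\kappa[\nu',u']$ for a common tuple $\kappa$ of terms of radius at most $bN$.*

*Proof.* By induction, after $i$ steps both runs hold the values of the same terms, of radius at most $bi$. The next guards therefore depend on atoms of radius at most $b(i+1)\le bN$. ∎

**Learning.** A learner knows $\mathcal T$, $\Sigma$ and $r$. It asks membership and equivalence queries about the language $\mathcal L$ of an unknown RA $\mathcal A$, until a hypothesis is accepted. A time bound $t(|\mathcal A|,m)$ must hold at every point of the run, where $m$ is the length of the longest counterexample so far (initially 1). *Polynomially learnable* means learnable with a polynomial $t$.

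We suppress factors that depend only on $\mathcal T$, $\Sigma$ and $r$. We also suppress factors polynomial in the bit length of the values supplied by the teacher.

## 4 The $L^\Delta$ Learning Algorithm

The algorithm works in phases $N=2,4,8,\dots$. Phase $N$ assumes that $|\mathcal A|\le N$ and learns the behavior on words of length at most $N$.

**Restricted Prefixes.** A *restricted prefix* is a word $U=\alpha_1(t_1)\cdots\alpha_\ell(t_\ell)$ whose parameters are terms over registers. A valuation $\nu$ turns it into a word $U[\nu]$.

**Definition 2.** A theory is *local* if terms and atoms can be evaluated in polynomial time and the following hold.

- **(L1)** Compositions of at most $c$ operations define only polynomially many functions, and equality of two such functions is decidable in time polynomial in $c$.
- **(L2)** There are a monotone polynomial $\rho$ and a procedure $\mathit{Restrict}_c(\nu,u)$, running in time polynomial in $c$ and its input. For any tuple $\nu$ and word $u$, it returns a restricted prefix $U$ of radius at most $\rho(c,|u|)$ with $(\nu,U[\nu])\approx_c(\nu,u)$.

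We identify terms that define the same function. Applying (L2) with an empty $\nu$ shows that every $c$-type of $k$-tuples is realized by ground terms of radius at most $\rho(c,k)$. For fixed $k$, there are thus $c^{O(k)}$ types, and we can list them with representatives.

**Lemma 2.** *The following theories are local:*

1. *$\mathcal N_M$, for every $M\geq1$;*
2. *any ordered abelian group with polynomial-time arithmetic and a least positive element $1$, with constant $0$, relations $=,<$, and translations by $\pm1,\pm a_1,\dots,\pm a_q$.*

The second case covers integers with large fixed constants, such as window sizes. Their magnitude affects only the cost of arithmetic. Appendix A also derives an algorithm for the ordered rationals with sums with constants.

**Data Structures.** In phase $N$, put

$$c=N^2,\qquad \eta=\rho(c,N)+c,$$

and let $T$ be the number of $\eta$-types of $r$-tuples. The learner keeps sets $S_0,\dots,S_N$. The set $S_\ell$ contains restricted prefixes of length $\ell$ and radius at most $\rho(c,N)$.

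An *extension* is a triple $e=(U,\alpha,\tau)$, where $U\in S_\ell$, $\ell<N$, $\alpha\in\Sigma$, and $\tau$ is a $2\eta$-type of $(x_1,\dots,x_r,p)$. Its *instances* are the words $U[\nu]\alpha(d)$ with $(\nu,d)$ of type $\tau$. The representative of $\tau$ gives one instance $s_e$, whose membership we query.

A *rule* for $e$ is a pair $(U',\pi)$, where $U'\in S_{\ell+1}$ and $\pi$ is an assignment of radius at most $\eta$. The rule is *sound* if, for all $(\nu,d)$ of type $\tau$, the words

$$U[\nu]\,\alpha(d)\qquad\text{and}\qquad U'\bigl[\pi[\nu,d]\bigr]$$

lead $\mathcal A$ to the same state. The learner records which rules have been *refuted* for each extension.

**The $L^\Delta$ Algorithm.** When an extension runs out of rules, *Expand* adds one restricted prefix for every possible content of the target's registers.

```
Function Expand(e), for e = (U, α, τ) with U in S_ℓ:
    for each r-tuple ν of values of terms of radius ≤ c over s_e:
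        add Restrict_c(ν, s_e) to S_(ℓ+1)

Function Phase(N):
    S_0 := {ε};  S_1, ..., S_N := ∅
    loop
        while some extension e has no unrefuted rule:
            if Expand has been called N²T times: abort the phase
            Expand(e)
        H := Hypothesis();  ask an equivalence query for H
        if the answer is yes: return H
        if the counterexample w is longer than N: end the phase
        Analyze(w)
```

**Hypothesis Construction.** The locations of $\mathcal H$ are pairs $(U,\pm)$, labeled by their second component. The initial location is $(\epsilon,\mathcal L(\epsilon))$. For each extension $e=(U,\alpha,\tau)$, choose an unrefuted rule $(U',\pi)$. Add $\alpha$-transitions from $(U,+)$ and $(U,-)$ to $(U',\mathcal L(s_e))$, with guard $\tau$ and assignment $\pi$. Locations from $S_N$ lead to a rejecting sink.

The equivalence query uses a plain version of $\mathcal H$. Its locations also store compositions $f_1,\dots,f_r$ of operations, so that its registers represent $(f_1(x_1),\dots,f_r(x_r))$. Operations in assignments are composed with the $f_i$ instead of being executed, and the $f_i$ are substituted into guards. Their radius is at most $N\eta$, so the size grows by a factor $N^{O(r)}$.

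**Analysis of Counterexamples.** Let $w$ be a counterexample of length $\ell\le N$. It is nonempty by the choice of the initial location. Let $U_i$ and $\nu_i$ be the restricted prefix and valuation of $\mathcal H$ after $i$ symbols, and put

$$z_i=U_i[\nu_i]\;w_{i+1:\ell}\qquad(0\le i<\ell).$$

If $\mathcal L(z_0)=\mathcal L(z_{\ell-1})$, then *Analyze* aborts the phase. Otherwise, binary search finds $i$ with $\mathcal L(z_{i-1})\ne\mathcal L(z_i)$. The rule used at step $i$ is marked as refuted.

**Generalization.** The hypotheses above reject all long words. Between phases, the learner therefore submits further hypotheses, ignoring their counterexamples. We consider three policies. The last two apply when the phase has ended with a long counterexample to $\mathcal H$.

- *Enumerate* submits every $r$-register RA encoded by one of the first $N$ bit strings.
- *Minimize* submits a smallest $r$-register RA that agrees with $\mathcal H$ up to length $N$.
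- *Fold* redirects the transitions leaving the middle layer of $\mathcal H$ to earlier states with the same behavior, in time $N^{O(r)}$ (Appendix B).

If the target is plain, the first two policies can be limited to plain RAs.

## 5 Correctness and Complexity

Throughout this section, the theory is local and the target $\mathcal A$ has $r$ registers. Proofs are in Appendix C. Two lemmas establish progress.

**Lemma 3.** *If $N\ge|\mathcal A|$, then Analyze does not abort, and the rule it refutes is unsound.*

**Lemma 4.** *If $N\ge|\mathcal A|$, the extensions fall into at most $N^2T$ classes with the following property. After Expand$(e)$, every present or future extension in the class of $e$ has a sound rule.*

Sound rules are never refuted, so each class causes at most one expansion.

**Theorem 1.** *Phase $N$ takes time $N^{O(r)}$. Its hypotheses are plain RAs with $r$ registers, and it analyzes each counterexample with $O(\log N)$ membership queries. If $N\ge|\mathcal A|$, it ends with a correct model or with a counterexample longer than $N$.*

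For exact learning, we use two further parameters. Let $\mu$ be least such that every $r$-register RA of size at most $|\mathcal A|$ that agrees with $\mathcal L$ up to length $\mu$ accepts $\mathcal L$. It exists because there are finitely many such RAs.

Say that $\mathcal L$ has *depth at most $\delta$* if every word is $\equiv$-equivalent to one of length at most $\delta$, and any two inequivalent words are separated by a suffix of length at most $\delta$. For example, if the sender of Section 2 allows at most $W\geq1$ unacknowledged messages, its depth is at most $W+1$, although its sequence numbers are unbounded.

**Theorem 2.** *$L^\Delta$ learns $\mathcal L$ exactly*

- *(a) in time $(|\mathcal A|+m)^{O(r)}$, using Enumerate, for every teacher;*
- *(b) with $(|\mathcal A|+\mu)^{O(r)}$ queries, using Minimize, if counterexamples are shortest;*
- *(c) in time $(|\mathcal A|+\delta)^{O(r)}$, using Fold, if counterexamples are shortest and $\mathcal L$ has depth at most $\delta$.*

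Part (a) is polynomial learnability in the usual sense. It charges the enumeration to the length of counterexamples, however, and these may become exponential in $|\mathcal A|$ even for simple targets. Theorem 1 and parts (b) and (c) do not use this accounting. Part (b) bounds only queries, since *Minimize* may be expensive.

## 6 Lower Bounds

In this section, a learner may use any hypotheses that can be evaluated in polynomial time. Two actions suffice for all targets. Proofs are in Appendices D and E.

**Assumption.** There is a keyed family of functions $\{0,1\}^n\to\{0,1\}$, each computed by a circuit of fan-in two and depth $O(\log n)$, that no polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage.

This follows from either the decisional Diffie–Hellman assumption or the hardness of factoring Blum integers [13].

The structural core of the lower bound is unconditional. Every relation outside the tractable class lets a guard isolate a line along which one coordinate grows faster than another.

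**Lemma 5.** *Let $P\subseteq\mathbb N^k$ be Presburger definable, but not a difference relation. After renumbering coordinates, there are a guard $\varphi(z_1,\dots,z_k)$ over $P$ and equality, and a vector $v\in\mathbb N^k$ with $0<v_1<v_2$, such that*

1. *$\varphi(tv)$ holds for every integer $t\ge1$, and*
2. *the solutions of $\varphi$ lie within bounded distance of the line $\mathbb Qv$.*

**Theorem 3 (Dichotomy).** *Let $\mathcal T$ be a Presburger theory.*

1. *If all its relations are difference relations, then for every $r$, RAs over $\mathcal T$ with $r$ registers are polynomially learnable. The hypotheses are $r$-register RAs over some $\mathcal N_M$.*
2. *If some relation, of arity $k$, is not a difference relation, then under the Assumption, plain RAs over $\mathcal T$ with $k+1$ registers are not polynomially learnable. For $y=2x$ and for $x+y=z$, two registers suffice.*

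On the tractable side, the dependence on counterexample length cannot be removed, and its exponent must grow linearly with $r$.

**Theorem 4.** *Let $r\ge3$ and $0<\varepsilon<1$. Under the Assumption, plain $r$-register RAs over the Presburger theory with equality as its only relation cannot be learned in time $\mathrm{poly}(|\mathcal A|)\cdot m^{r-2-\varepsilon}$.*

## 7 Conclusion

Restricted prefixes make black-box RA learning possible without extendability, at polynomial cost for a fixed number of registers. Under a standard assumption, order, sums with constants, and congruences are exactly the Presburger relations that can accompany an increment at this cost.

We have not implemented $L^\Delta$ or optimized the degree of its polynomial. A natural next step is to combine restricted prefixes with the classification trees of [6, 8], so that only the necessary types are generated.

## A Computing Restricted Prefixes

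*Proof of Lemma 2.* **(1)** A composition of at most $c$ operations has the form $\max(x+j,j')$ with $|j|\le c$ and $0\le j'\le c$. This gives (L1).

For (L2), sort the values of $\nu$ and $u$ together with 0. Cut the list into clusters at all gaps larger than $2c$. Clusters containing 0 or an entry of $\nu$ stay fixed. Process the others from left to right. Shift each one down by the largest multiple of $M$ that keeps it more than $2c$ above the preceding cluster.

All gaps between clusters remain larger than $2c$, so comparisons between terms over different clusters are unchanged. A shifted cluster stays above $2c$, where terms of radius at most $c$ act as translations. Comparisons within it, and residues, are therefore unchanged too. Hence the $c$-type is preserved.

Every value of the new word is linked to 0 or an entry of $\nu$ by at most $|u|$ gaps, each of size at most $2c+M$. We can take $\rho(c,\ell)=(2c+M)\ell$.

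**(2)** Translations commute, so there are $O(c^{q+1})$ compositions. Since $t<t'$ means $t+1\le t'$, the $c$-type of $(\nu,u)$ is a conjunction of constraints $z-z'\le g$. Here $z,z'$ are variables or 0, and $g$ is a sum of at most $2c+1$ of the given offsets. Link $z$ and $z'$ if such a constraint holds with equality.

Let $Y$ be the set of positions of $u$ not connected by links to 0 or to $\nu$. If $Y\neq\emptyset$, some constraint joins $Y$ to the rest, because every value is compared with 0. Shift all of $Y$ in a direction that tightens this constraint, until the first constraint becomes tight. This preserves the type and shrinks $Y$.

After at most $|u|$ rounds, every position is connected. We can take $\rho(c,\ell)=(2c+1)\ell$. ∎

**Rational Values.** For a target over $\langle\mathbb Q,<\rangle$ with translations by $\pm a_1,\dots,\pm a_q$, run the phases over the lexicographically ordered group $\mathbb Q\times\mathbb Z$. Use translations by $\pm(a_i,0)$ and $\pm(0,1)$.

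Answer a membership query by replacing each $(d,j)$ with $d+j\xi$. Choose $\xi>0$ small enough to preserve the $c$-type with respect to the target's operations. For $N\ge|\mathcal A|$, Lemma 1 shows that the answer is that of $\mathcal A$ interpreted over $\mathbb Q\times\mathbb Z$.

On inputs from $\mathbb Q\times\{0\}$, a plain hypothesis stores only such values, and its guards simplify to guards over $\mathbb Q$. Theorems 1 and 2(a) therefore carry over.

## B Folding a Hypothesis

Let $j=\lfloor(N-1)/2\rfloor$. Call two states of $\mathcal H$ *similar* if they accept the same words of length at most $j$. A *shortcut* for a state $\langle q,\nu\rangle$ in layer $j+1$ is a word $w$ with $|w|\le j$ that leads $\mathcal H$ to a similar state.

Put $c_1=2\eta N$. By Lemma 1, whether a word $v$ of length at most $j$ separates $\langle q,\nu\rangle$ from $\langle q',\nu'\rangle$ depends only on the locations and the $c_1$-type of $(\nu,\nu',v)$. By (L2), it suffices to consider words whose values are terms of radius at most $\rho(c_1,N)$ over $(\nu,\nu')$. This has two consequences.

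First, similarity can be decided by breadth-first search through $N^{O(r)}$ pairs of states. Second, by (1) and Lemma 1, whether $w$ is a shortcut for $\langle q,\nu\rangle$ depends only on $q$ and the $c_2$-type of $(\nu,w)$, where $c_2=\rho(c_1,N)+2c_1$.

Apply (L2) again. If a shortcut exists, then there is one of the form $U[\nu]$, with $U$ of radius at most $\rho(c_2,N)$. Breadth-first search over the values of such terms finds one in time $N^{O(r)}$.

Put $c_3=\rho(c_2,N)+c_2$. By (1), the same $U$ gives a shortcut for every valuation of the $c_3$-type of $\nu$. In particular, the existence of a shortcut depends only on $q$ and this type. By Lemma 1, the shortcut leads to $\langle q',\pi[\nu]\rangle$, with $q'$ and $\pi$ fixed throughout the type.

*Fold* performs this search for every location $q$ of layer $j+1$ and every $c_3$-type. It splits each transition into $q$ according to the type of the resulting valuation. It then redirects the transition to $q'$ and composes its assignment with $\pi$. If there is no shortcut, it redirects the transition to the sink.

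**Lemma 6.** *If $\mathcal H$ agrees with $\mathcal L$ up to length $N$ and $\mathcal L$ has depth at most $j$, then the folded RA accepts $\mathcal L$.*

*Proof.* We show by induction that after any word $u$, the folded RA is in a state that $\mathcal H$ reaches on some $u'\equiv u$ with $|u'|\le j$. This implies the claim.

Consider a further symbol $a$. Only the case $|u'a|=j+1$ needs an argument. By the depth bound, some word of length at most $j$ is equivalent to $u'a$. That word is a shortcut, because $\mathcal H$ is correct up to length $2j+1$. So *Fold* has found a shortcut $w$.

By correctness of $\mathcal H$ again, no suffix of length at most $j$ separates $w$ from $u'a$ in $\mathcal L$. The depth bound gives $w\equiv u'a\equiv ua$. ∎

## C Correctness and Complexity Proofs

*Proof of Lemma 3.* Let $e$ be the last extension used by $\mathcal H$ on $w$. Both $z_{\ell-1}$ and $s_e$ are instances of $e$, so they have the same $c$-type by (1). Since $\mathcal A$ has radius at most $N$, Lemma 1 gives

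$$\mathcal L(z_{\ell-1})=\mathcal L(s_e)=\mathcal H(w)\ne\mathcal L(w)=\mathcal L(z_0).$$

Thus *Analyze* does not abort. The word $z_i$ arises from $z_{i-1}$ by applying the rule of step $i$ to its prefix. A sound rule would preserve the state of $\mathcal A$, and hence membership. ∎

*Proof of Lemma 4.* Let $e=(U,\alpha,\tau)$ with $U\in S_\ell$. All its instances $s$ have the same $c$-type. By Lemma 1, they lead $\mathcal A$ to $\langle l_e,\kappa[s]\rangle$, for a fixed location $l_e$ and a fixed tuple $\kappa$ of radius at most $c$.

Substituting the terms of $U\alpha(p)$ into $\kappa$ gives an assignment $\pi_e$ of radius at most $\eta$. Since $\tau$ is a $2\eta$-type, (1) shows that all valuations $\pi_e[\nu,d]$ with $(\nu,d)$ of type $\tau$ have the same $\eta$-type $\sigma_e$. Define the class of $e$ as $(\ell,l_e,\sigma_e)$. There are at most $N\cdot N\cdot T$ classes.

Now let $\nu=\kappa[s_e]$. This is one of the tuples tried by *Expand*$(e)$, so $U'=\mathit{Restrict}_c(\nu,s_e)$ enters $S_{\ell+1}$. For every $\nu'$ of type $\sigma_e$, (1) and (L2) give

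$$(\nu',U'[\nu'])\approx_c(\nu,U'[\nu])\approx_c(\nu,s_e).$$

By Lemma 1, $U'[\nu']$ leads $\mathcal A$ to $l_e$ with valuation $\kappa[U'[\nu']]$. The equations $\nu=\kappa[s_e]$ are atoms of radius at most $c$, so they transfer, and this valuation equals $\nu'$.

Thus $U'[\nu']$ reaches $\langle l_e,\nu'\rangle$ for every $\nu'$ of type $\sigma_e$. Consequently, $(U',\pi_{e'})$ is a sound rule for every $e'$ in the class of $e$. ∎

*Proof of Theorem 1.* Whether or not $N\geq|\mathcal A|$, there are at most $N^2T$ calls of *Expand*. By (L1), each adds $N^{O(r)}$ prefixes. Hence there are $N^{O(r)}$ extensions and rules, and each hypothesis has size $N^{O(r)}$.

Every iteration of the main loop but the last refutes a new rule, using one binary search. This gives the bounds on time and queries.

Suppose that $N\ge|\mathcal A|$. By Lemma 3, *Analyze* does not abort and sound rules survive. By Lemma 4, the calls of *Expand* concern distinct classes, and no further call is needed once all classes are treated. So the phase does not abort. ∎

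*Proof of Theorem 2.* **(a)** A phase with $N\ge|\mathcal A|$ is followed by another only after a counterexample longer than $N$. Hence $N\le2\max(|\mathcal A|,m)$ at all times, and Theorem 1 bounds the time of the phases.

Whether a string encodes a deterministic and complete RA can be checked by listing types, so *Enumerate* also takes time $N^{O(r)}$. The run terminates at the latest when it submits $\mathcal A$.

**(b, c)** With shortest counterexamples, every phase with $N\ge|\mathcal A|$ ends with a hypothesis that is correct up to length $N$.

If also $N\ge\mu$, then *Minimize* returns an RA of size at most $|\mathcal A|$ that agrees with $\mathcal L$ up to length $\mu$, and hence accepts $\mathcal L$. This policy is effective: by Lemma 1 and (L2), agreement of two RAs up to length $N$ can be checked on finitely many words.

If instead $N\ge2\delta+1$, then *Fold* succeeds by Lemma 6. Summing the costs over the phases gives both bounds. ∎

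## D Isolating a Line

*Proof of Lemma 5.* We use two classical facts. Presburger sets are Boolean combinations of linear inequalities and congruences. Presburger subsets of $\mathbb N^k$ are finite unions of sets $y+\mathbb Nv^1+\dots+\mathbb Nv^j$ with $y,v^i\in\mathbb N^k$ [9].

**Gap coordinates.** The orderings of the coordinates cover $\mathbb N^k$ by finitely many regions. On one of them, say $z_1\le\dots\le z_k$, the restriction of $P$ is not a difference relation.

Use the coordinates $y_1=z_1$ and $y_i=z_i-z_{i-1}$ on $\mathbb Z^k$, and let $Q\subseteq\mathbb Z^k$ be the image of $P$. Then $Q\cap\mathbb N^k$ is not a Boolean combination of thresholds and congruences on single coordinates. Fix a formula for $Q$ built from inequalities $a\cdot y\ge b$ and congruences modulo $M$.

**Limits.** For $v\in\mathbb Q^k$, define $Q_v$ by replacing each inequality with *true* if $a\cdot v>0$ and with *false* if $a\cdot v<0$. For each $y$, and all sufficiently large $t$ with $tv\in M\mathbb Z^k$,

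$$y\in Q_v\iff y+tv\in Q.\tag{2}$$

A *period* of a set is an integer vector whose translation preserves the set. Let $\Pi(v)$ consist of the rational vectors $u$ with $\operatorname{supp}u\subseteq\operatorname{supp}v$ such that some positive multiple of $u$ is a period of $Q_v$. This is a subspace containing $v$.

Comparing signs shows that $Q_{v+su}=(Q_v)_u$ for small rational $s>0$. Together with (2), applied to $Q_v$, this gives two facts.

- **(F1)** For every $u$ and small $s>0$, each period of $Q_v$ is a period of $Q_{v+su}$.
- **(F2)** If $u\in\Pi(v)$, then $(Q_v)_{\pm u}=Q_v$. Hence the pair $(Q_{v+su},\operatorname{supp}(v+su))$ is constant for $s$ near 0.

Call a nonzero $v\ge0$ *good* if $\Pi(v)$ contains the unit vector $e_i$ for every $i\in\operatorname{supp}v$, and *bad* otherwise.

**A bad vector exists.** Suppose that all are good. If $v\geq0$ and $v_i>0$, then $Q_v=(Q_v)_{e_i}$. The formula for the latter has no inequality involving $y_i$, so $Me_i$ is a period of $Q_v$.

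Let $B_i$ be the set of $y\in\mathbb N^k$ such that exactly one of $y$ and $y+Me_i$ lies in $Q$. If $y_i$ were unbounded on the Presburger set $B_i$, this set would contain some $y+\mathbb Nv$ with $v\geq0$ and $v_i>0$. By (2), exactly one of $y$ and $y+Me_i$ would lie in $Q_v$, which is impossible.

Hence, beyond some threshold, adding $M$ to a coordinate preserves membership in $Q\cap\mathbb N^k$. This set is then defined by thresholds and congruences on single coordinates, a contradiction.

**Some bad vector has $\Pi(v)=\mathbb Qv$.** Choose a bad $v$ with $\dim\Pi(v)$ minimal, and suppose that this dimension is at least 2. Then $\Pi(v)$ contains a nonzero $u$ whose coordinates sum to 0.

Move from $v$ in direction $u$. Let $s^+$ be the endpoint of the maximal initial interval on which $(Q_{v+su},\operatorname{supp}(v+su))$ is constant. It is positive by (F2), and finite because $u$ has a negative entry. It is rational because the pair depends on the signs of finitely many rational linear forms.

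The vector $v^+=v+s^+u$ is nonnegative, has the same coordinate sum as $v$, and has support within that of $v$. Applying (F1) at $v^+$ in direction $-u$ gives $\Pi(v^+)\subseteq\Pi(v)$. Moreover $u\notin\Pi(v^+)$, since otherwise (F2) would extend the interval. By minimality, $v^+$ is good.

Moving in direction $-u$ likewise gives a good $v^-$ with $\Pi(v^-)\subseteq\Pi(v)$. Since $v$ lies strictly between them, $\operatorname{supp}v=\operatorname{supp}v^+\cup\operatorname{supp}v^-$. Thus $v$ is good, a contradiction.

So $\Pi(v)=\mathbb Qv$. As $v$ is bad, its support has at least two elements.

**A finite neighborhood identifies the line.** Let $X_K$ be the set of $y\in\mathbb Z^k$ with $\operatorname{supp}y\subseteq\operatorname{supp}v$ and

$$y+u\in Q\iff u\in Q_v\qquad\text{for all }u\in\{-K,\dots,K\}^k.$$

We claim that some $X_K$ lies within bounded distance of $\mathbb Qv$. Otherwise, pick $y^K\in X_K$ at distance at least $K$ from this line. Pass to a subsequence on which, for each inequality of the formula, $a\cdot y^K$ is constant or tends to $+\infty$ or $-\infty$.

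Let $w$ be the difference of two members of this subsequence. Then $a\cdot w=0$ for all the constant forms. For any $u\in\mathbb Z^k$ and large $K$ in the subsequence, the points $y^K+u$ and $y^K+u+Mw$ therefore satisfy the same inequalities and congruences. By the definition of $X_K$, this gives $u\in Q_v\iff u+Mw\in Q_v$.

Hence $w\in\Pi(v)=\mathbb Qv$. The whole subsequence lies on a line parallel to $v$, contradicting the growth of its distances. This proves the claim.

Fix such a $K$. By (2), we can replace $v$ with a positive integral multiple so that $tv\in X_K$ for all integers $t\ge1$.

Finally, return to the coordinates $z$. The support condition becomes a conjunction of equalities. The other conditions have the form $z+u'\in P$ or $z+u'\notin P$, for fixed integer vectors $u'$. These are guards, where negative coordinates of $z+u'$ are detected by comparing $z$ with finitely many constants. Let $\varphi$ be the conjunction of all these conditions. Since $v$ had two positive gaps, it now has two distinct positive entries. ∎

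## E Hardness Proofs

An *$\ell$-bit coder* is a fragment of a plain RA with an entry and an exit location. A word leading from entry to exit is a *block*. Each block spells a string $b\in\{0,1\}^\ell$ through the actions of designated transitions, and every string has a block. At the exit, a designated register holds $E(b)$, for a fixed injective function $E$. A coder initializes its own registers, and failed guards lead to a rejecting sink.

**Lemma 7.** *Fix $w,h\geq1$. Under the Assumption, there is a constant $a$ with the following property. Suppose that for all large $n$ we can construct, in time polynomial in $n$, an $\ell$-bit coder with $w$ registers and size $s$, where $h\ell\le n$. Suppose that we can also compute in such time, for any string, a block of length at most $B$. Then no learner for plain RAs with $w+h$ registers has a monotone, polynomially bounded time bound $t$ with*

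$$n\cdot t\bigl((ns)^a,\;n^aB\bigr)\le2^{h\ell}\quad\text{for all large }n.\tag{3}$$

*Proof.* Restrict the pseudorandom functions to $h\ell$ input bits by padding with zeros. By Barrington's theorem [4], each is computed by a width-5 branching program of length $J=n^{O(1)}$. By padding, $J$ does not depend on the key.

A *pass* consists of $h$ blocks, each followed by a separator symbol. In the first pass, an RA copies the coder's $h$ results into $h$ further registers. In each later pass, it checks that the results equal the stored ones. A word is *well formed* if it consists of $J$ passes and all checks succeed.

Since $E$ is injective, all passes of a well-formed word spell the same $b\in\{0,1\}^{h\ell}$. Testing well-formedness, decoding $b$, and computing a well-formed word $\mathit{enc}(b)$ take polynomial time and do not involve the key.

For a Boolean function $g$, let $\mathcal L_g$ contain the well-formed words with $g(b)=1$. If $g$ belongs to the family, an RA accepts $\mathcal L_g$ by keeping the state of the branching program in its location and executing one instruction per pass. For a constant $a$ that depends only on the family, $w$ and $h$, this RA has size at most $(ns)^a$, and $|\mathit{enc}(b)|\le n^aB$.

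Given an oracle $g$, run the learner for $t_0=t((ns)^a,n^aB)$ steps, as follows.

- Answer a membership query by testing well-formedness and, if needed, calling the oracle once.
- On an equivalence query $\mathcal H$, take $n$ strings not yet submitted to the oracle. They exist by (3). If $\mathcal H$ and $\mathcal L_g$ disagree on the encoding of one of them, return that encoding as a counterexample. Otherwise, stop and output "pseudorandom".

If the simulation ends without this output, answer "random".

For a random $g$, each equivalence query passes with probability $2^{-n}$. So the output is "pseudorandom" with probability at most $t_02^{-n}$.

For $g$ in the family, all answers are legitimate and all counterexamples have length at most $n^aB$. The learner can neither exceed $t_0$ steps nor finish without an accepted hypothesis, so some query passes. This polynomial-time distinguisher contradicts the Assumption. ∎

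*Proof of Theorem 3.* **(1)** Replace each relation by its definition in a suitable $\mathcal N_M$. This increases sizes by a constant factor. Apply Lemma 2 and Theorem 2(a).

**(2)** Take $\varphi$ and $v$ from Lemma 5, and put $\lambda=v_2/v_1>1$. Define the guard

$$\chi(x,z)\;:=\;\varphi(z)\wedge\bigvee_{j=1}^{v_1}z_1=x+j.$$

For every $x$, it has the solution $z=(\lfloor x/v_1\rfloor+1)v$. All its solutions are within a constant distance $D$ of $(x/v_1)v$ in the maximum norm.

Let $\psi(x,z)$ state that $\chi(x,z)$ holds, and that $\chi(x,z+u)$ fails for each lexicographically negative integer vector $u$ with $\|u\|\le2D$ and $z+u\geq0$. This is again a guard. For each $x$, its only solution is the lexicographically least solution of $\chi$. Let $f(x)$ be the second coordinate of that solution, so that $|f(x)-\lambda x|\le D$.

A plain RA with $k$ registers can perform $x:=f(x)$. It stores $z_1,\dots,z_{k-1}$ from the input, reads $z_k$, checks $\psi$, and copies $z_2$ to $x$.

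Choose $j$ with $\Lambda=\lambda^j\ge3$, and let $F$ be the $j$-th iterate of $f$. There is an integer $C\ge1$ with $|F(x)-\Lambda x|\le C/2$ for all $x$. The coder starts with $x=0$ and, for each bit $b_i$, performs

$$x:=F(x)+Cb_i.$$

The addition is carried out by reading and storing $p$ under the guard $p=x+Cb_i$.

At the first bit where two strings differ, their values differ by exactly $C$. If $|x-x'|\ge C$, then $|F(x)-F(x')|\ge3C-C=2C$. So the values still differ by at least $C$ after the next bit, and the coder is injective.

Its blocks have $O(\ell)$ symbols, with values of $O(\ell)$ bits. They are computable in polynomial time, since each solution of $\psi$ lies in a known box of constant size. Take $\ell=n$ and $h=1$. Then (3) holds for every polynomial $t$, and Lemma 7 gives the claim.

With $y=2x$ or $x+y=z$, a one-register coder suffices. For each bit, it reads and stores $p=2x$ and then $p=x+b_i$. ∎

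*Proof of Theorem 4.* Use a coder with two registers $x$ and $y$, starting with $x=0$. For each bit, it first sets $y:=0$. While $x\ne0$, it reads $x-1$ into $x$ and then $y+2$ into $y$. Finally, it reads $y+b_i$ into $x$.

Thus $E(b)$ is the number with binary digits $b$. The coder has size polynomial in $\ell$, blocks of length $O(2^\ell)$, and values of at most $\ell$ bits.

Put $h=r-2$ and $\ell=\lceil\gamma\log_2n\rceil$ for a constant $\gamma$. All constructions take time polynomial in $n$. For a learner with the stated time bound, the left side of (3) is at most $n^{\beta}\,2^{\ell(h-\varepsilon)}$ for large $n$, where $\beta$ does not depend on $\gamma$. Choosing $\gamma>\beta/\varepsilon$ makes this at most $2^{h\ell}$, contrary to Lemma 7. ∎
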